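# A short proof of eventual convexity for probability constraints with elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of van Ackooij and Malick asserts that a probability constraint with an elliptical random vector defines a convex set once the safety level reaches an explicit threshold. It requires generalized concavity of the radial distribution and of a ray function, and it concerns sets of admissible realizations that are star-shaped and comparable with their convex hulls. We give a short proof of this theorem, which needs no auxiliary lemma and no calculation of measures on the sphere. The proof yields a threshold that never exceeds the original one, and that is optimal under these assumptions for Gaussian and Student vectors. Star-shapedness is used in the original proof but is missing from the printed statement. We show by an example that the statement is false without it.

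**Keywords** Probability constraints · Eventual convexity · Elliptical distributions · Star-shaped sets

**Mathematics Subject Classification** 90C15 · 90C25

## 1 Introduction

### 1.1 Probability constraints and their convexity

Let $g\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ be a mapping and $\xi$ a random vector in $\mathbb R^m$. The decisions that are safe at level $p$ form the set

$$M(p):=\{x\in\mathbb R^n:\varphi(x)\ge p\},\qquad\text{where}\quad \varphi(x):=\mathbb P[g(x,\xi)\le0].\tag{1}$$

Prékopa's theory [7] shows that $M(p)$ is convex for every $p$ when $g$ is jointly quasi-convex and $\xi$ has a log-concave density. If $g$ is only convex in $x$, convexity may depend on the level, as it already does for one linear inequality with random coefficients [2, 4]. Convexity for all sufficiently high levels is called *eventual convexity*. Henrion and Strugarek [3] established it for a class of separable systems with independent components. Recent work on copulas and skewed distributions can be found in [9, 10].

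For non-separable $g$ and elliptical $\xi$, the basic result is Theorem 4.1 of van Ackooij and Malick [8]. Its proof shows that $\varphi$ is concave on an auxiliary convex set, and then that this set contains $M(p)$. It draws on eight preliminary statements, several of which serve to estimate the probability of a halfspace by integration on the sphere. Laguel, van Ackooij, Malick and Matiussi Ramalho [5, Theorems 10 and 11] extended this scheme to Banach spaces and to more general concavity transforms.

### 1.2 A direct approach

We prove the theorem from one observation: if a convex set is more probable than a halfspace, then no rotated copy of that halfspace contains it, provided that the law is rotation invariant. Such a set therefore contains a ball, whose radius is a quantile of a single coordinate. In this way the probability of a halfspace never has to be calculated. The threshold of [8] is recovered at the end from one inclusion between events.

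This observation is familiar from the theory of halfspace depth and floating bodies; see [6]. Reduction to one coordinate is classical for individual linear constraints [2, 4], and it is combined with separation in the Gaussian case in [8, Corollary 4.3]. The averaging inequality that completes the argument is that of [8, Theorem 3.1], whose principle goes back to [3]. We reprove it in two lines. Our contributions are the shorter route, the resulting threshold for all elliptical laws, and the two examples of Section 3.

Section 2 contains the theorem and its entire proof. Section 3, on which the proof does not depend, shows that star-shapedness cannot be dropped and that the threshold cannot be lowered for Gaussian and Student vectors.

### 1.3 Preliminaries: notation and assumptions

As in [8], the components of $g$ are lower semi-continuous and convex in $x$, and $\xi$ is elliptical with a density. We use the standard representation [1]

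$$\xi=\mu+LZ,\qquad Z=\mathcal R\zeta ,$$

where $L$ is invertible, $\zeta$ is uniform on the unit sphere $\mathbb S^{m-1}$, and $\mathcal R\ge0$ is independent of $\zeta$. Let $F$ be the distribution function of $\mathcal R$, with $F(-\infty)=0$ and $F(+\infty)=1$. Let $\Psi$ be that of the coordinate $Z_1$. By rotation invariance, $\Psi$ is also the distribution function of $c^{\mathsf T}Z$ for every unit vector $c$.

For $q\in(0,\frac12)$, the number $\delta(q)\in(0,1)$ of [8] is defined by

$$\mathbb P[\zeta_1>\delta(q)]=\tfrac12-q.$$

This definition requires $m\ge2$, which we assume throughout.

The admissible realizations form the closed set $K(x):=\{z: g(x,\mu+Lz)\le0\}$, so that $\varphi(x)=\mathbb P[Z\in K(x)]$. The *ray functions* of this set and of its convex hull are

$$\rho(x,v):=\sup\{t\ge0:tv\in K(x)\},\qquad \rho^{\mathrm{co}}(x,v):=\sup\{t\ge0:tv\in\operatorname{Co}K(x)\},$$

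for $v\in\mathbb S^{m-1}$, with $\sup\emptyset=-\infty$. For $\alpha\in\mathbb R$ and a weight $\lambda\in(0,1)$, the power mean of $a,b>0$ is

$$A_\alpha(a,b):=\big(\lambda a^\alpha+(1-\lambda)b^\alpha\big)^{1/\alpha}\quad(\alpha\neq0),\qquad A_0(a,b):=a^\lambda b^{1-\lambda}.$$

It extends to infinite arguments by monotone limits.

Fix $\alpha\in\mathbb R$, $t^*>0$, $\delta^{\mathrm{nd}}>0$ and $p_0\in(\frac12,1)$. We consider the following assumptions, for all $\lambda\in(0,1)$ and $v\in\mathbb S^{m-1}$.

- **(A0)** If $z\in K(x)$, then $tz\in K(x)$ for all $t\in[0,1]$.
- **(A1)** $F(A_\alpha(a,b))\ge\lambda F(a)+(1-\lambda)F(b)$ for all $a,b\in[t^*,+\infty]$.
- **(A2)** $\rho(\lambda x+(1-\lambda)y,v)\ge A_\alpha(\rho(x,v),\rho(y,v))$ whenever $\rho(x,v),\rho(y,v)>0$.
- **(A3)** $\rho^{\mathrm{co}}(x,v)\le\delta^{\mathrm{nd}}\rho(x,v)$ for all $x\in M(p_0)$.

Assumptions (A1)–(A3) are the hypotheses of [8, Theorem 4.1], written out. Namely, (A1) is the $\alpha$-revealed-concavity of $F$ with $t^*=t^*(\alpha)$, the case of infinite arguments following by a limit. Next, (A2) is the $\alpha$-concavity of $\rho(\cdot,v)$, and (A3) is condition (32) of [8].

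Assumption (A0) is the star-shapedness condition (17) of [8]. It is not repeated in the statement of Theorem 4.1 there, but it enters the proof through Theorems 2.1 and 3.1, and it is checked when the theorem is applied in Corollary 4.1. Example 3.1 below shows that it has to be counted among the hypotheses.

## 2 Eventual convexity

**Theorem 2.1 (Eventual convexity)** *In the setting of Section 1.3, assume (A0)–(A3) and put*

$$p^*:=\Psi(\delta^{\mathrm{nd}}t^*).$$

*Then $M(p)$ is convex whenever $\max\{p^*,p_0\}\le p\le1$. Moreover, for every $q\in(0,\frac12)$,*

$$p^*\le p(\alpha,q):=\Big(\frac12-q\Big)F\Big(\frac{\delta^{\mathrm{nd}}t^*}{\delta(q)}\Big)+\frac12+q.\tag{2}$$

*In particular, $M(p)$ is convex for $p\ge\max\{p(\alpha,q),p_0\}$, which is the conclusion of [8, Theorem 4.1].*

*Proof* The set $M(1)$ is convex because $g$ is convex in $x$ and two almost sure events have an almost sure intersection. So let $p<1$, and write $\tau:=\delta^{\mathrm{nd}}t^*$. We have

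$$\Psi(s)<\Psi(\tau)\le p\qquad\text{for }0\le s<\tau.\tag{3}$$

Indeed, $\Psi(\tau)<1$ gives $\mathbb P[\mathcal R>\tau]>0$, and the slab $s<z_1\le\tau$ covers a positive fraction of each sphere $\|z\|=r$ with $r>\tau$.

*Separation.* Let $x\in M(p)$, $v\in\mathbb S^{m-1}$ and $0\le s<\tau$. If $sv\notin\operatorname{Co}K(x)$, there is a unit vector $c$ such that $c^{\mathsf T}z\le s\,c^{\mathsf T}v\le s$ for all $z\in K(x)$. Then $p\le\varphi(x)\le\Psi(s)$, contrary to (3). Hence $\rho^{\mathrm{co}}(x,v)\ge\tau$, and (A3) gives

$$\rho(x,v)\ge t^*.\tag{4}$$

*Averaging.* For any $u\in\mathbb R^n$, the set $K(u)$ is closed and star-shaped, so for $t\ge0$ we have $tv\in K(u)$ if and only if $t\le\rho(u,v)$. Thus $\rho(u,\cdot)$ is measurable and, by independence, $\varphi(u)=\mathbb E\,F(\rho(u,\zeta))$. For $x,y\in M(p)$, the bound (4) allows us to apply (A2) and then (A1):

$$\varphi(\lambda x+(1-\lambda)y)\ \ge\ \mathbb E\,F\big(A_\alpha(\rho(x,\zeta),\rho(y,\zeta))\big)\ \ge\ \lambda\varphi(x)+(1-\lambda)\varphi(y)\ \ge\ p .$$

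So $M(p)$ is convex.

*Comparison of thresholds.* The independent events $\zeta_1>\delta(q)$ and $\mathcal R>\tau/\delta(q)$ together imply $Z_1>\tau$. Therefore

$$1-p^*\ \ge\ \big(\tfrac12-q\big)\big(1-F(\tau/\delta(q))\big)\ =\ 1-p(\alpha,q).\qquad\square$$

**Remark 2.1 (What is no longer needed)** Three changes account for the difference with the proof in [8].

1. We separate a hypothetical *exterior* point $sv$, where [8] separates the boundary point $\rho^{\mathrm{co}}(x,v)v$. The sign of $c^{\mathsf T}v$ is then irrelevant. There is no need to show that the centre is an interior point (Corollary 2.1 of [8]) or to treat unbounded rays apart.
2. The probability of a halfspace is only compared with that of another halfspace. This removes the spherical coordinates, the incomplete Beta function and the halfspace integral (Lemmas 2.2 and 2.3 and Theorem 2.2 of [8]), as well as the inversion of $F$. The parameter $q$ plays no part in the proof of convexity.
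3. We argue directly with two points of $M(p)$. The auxiliary level set and the case analysis proving its convexity (Lemma 3.2 of [8]) disappear.

If $g$ is also convex in its second argument and every nonempty $K(x)$ contains $0$, then (A0) holds, and so does (A3) with $\delta^{\mathrm{nd}}=1$ and any $p_0$. Under (A1) and (A2), the threshold is then just $\Psi(t^*)$.

## 3 Examples

### 3.1 Star-shapedness cannot be dropped

**Example 3.1** Let $\xi$ be a standard Gaussian vector in $\mathbb R^2$, and define

$$g_i(x,z):=z_i^2\,(x_i-z_i^2),\qquad i=1,2,\quad x\in\mathbb R^2.$$

This mapping is continuous, affine in $x$, and vanishes at $z=0$. For every $x$ and $v$, we have $tv\in K(x)$ for all large $t$. Hence $\rho=\rho^{\mathrm{co}}\equiv+\infty$, a value that is allowed in [8]. Thus (A2) holds, and (A3) holds with $\delta^{\mathrm{nd}}=1$. Assumption (A1) holds with $\alpha=-1$ and $t^*=\sqrt3$, by (5) below. Nevertheless, $M(p)$ is non-convex for *every* $p\in(0,1)$.

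To see this, let $f(u)=(2\pi u)^{-1/2}e^{-u/2}$ be the density of $\xi_1^2$, and put

$$\psi(t):=\mathbb P[\xi_1^2\ge t]=\int_0^\infty f(u+t)\,du .$$

For $x_1,x_2\ge0$ we have $\varphi(x)=\psi(x_1)\psi(x_2)$. Choose $t>0$ with $\psi(t)=p$, so that $(t,0)$ and $(0,t)$ belong to $M(p)$. Since $f(u+t/2)^2<f(u)f(u+t)$ for $u>0$, the Cauchy–Schwarz inequality gives

$$\varphi(t/2,t/2)=\psi(t/2)^2<\psi(0)\psi(t)=p .$$

Requiring finite ray functions would not save the threshold. Replace $g$ by $\big(\|z\|-r,\ (r-\|z\|)_+\,g(x,z)\big)$. Then $\rho=\rho^{\mathrm{co}}\equiv r$, so (A1)–(A3) hold with the same constants. The new probability function is symmetric in $(x_1,x_2)$ and tends pointwise to $\varphi$ as $r\to\infty$. The same three points therefore give non-convexity at levels as close to $1$ as we wish. □

### 3.2 Gaussian and Student vectors: the threshold is optimal

Let $\alpha\le1$, and put $G(t):=t^\alpha/\alpha$, or $G(t):=\log t$ if $\alpha=0$. The function $G$ is increasing and

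$$G(A_\alpha(a,b))=\lambda G(a)+(1-\lambda)G(b).$$

Hence (A1) says that $H:=F\circ G^{-1}$ is concave on $G([t^*,\infty))$.

The derivative $H'(G(t))=t^{1-\alpha}F'(t)$ is proportional to $t^{m-\alpha}e^{-t^2/2}$ for a Gaussian vector. For a Student vector with $\nu$ degrees of freedom it is proportional to $t^{m-\alpha}(1+t^2/\nu)^{-(m+\nu)/2}$, and in this case we assume $\alpha>-\nu$. These two functions increase strictly up to

$$t^*=\sqrt{m-\alpha}\qquad\text{and}\qquad t^*=\sqrt{\frac{\nu(m-\alpha)}{\nu+\alpha}}\tag{5}$$

respectively, and decrease afterwards. So (A1) holds with these values, which are those of [8, Example 3.2]. In addition, $H$ is strictly convex on $G((0,t^*))$.

In the Gaussian case $\Psi$ is the standard normal distribution function, and $p^*$ is the threshold of [8, Corollary 4.3]. In the Student case $\Psi$ is the univariate Student distribution function with $\nu$ degrees of freedom.

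For instance, the numerical example of [8, Section 5.1] has dimension $4$, $\nu=2$, $\alpha=-1$ and $\delta^{\mathrm{nd}}=1$. There $p^*=\frac12+\frac12\sqrt{5/6}\approx0.956$, whereas

$$p(-1,q)=\Big(\frac12-q\Big)\Big(\frac{5}{5+\delta(q)^2}\Big)^2+\frac12+q$$

has a minimum of about $0.98$. The value $0.8263$ printed in [8] appears to be a numerical slip, since this expression exceeds $61/72>0.847$ for every $q$.

The concluding section of [8] raises the question of lowering the threshold. For these two families, going below $p^*$ requires further assumptions on $g$.

**Proposition 3.1 (Optimality)** *Let $\xi$ be Gaussian or Student, with $\alpha$ as above and $t^*$ given by (5). Let $\delta^{\mathrm{nd}}\ge1$ and $p_0\in(\frac12,p^*)$ be arbitrary. There is a mapping $g\colon\mathbb R\times\mathbb R^m\to\mathbb R^2$ satisfying the assumptions of Theorem 2.1 with these constants, for which $M(p)$ is non-convex for some $p>p_0$.*

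*Proof* Write $d:=\delta^{\mathrm{nd}}$ and choose $s\in(0,t^*)$ with $\Psi(ds)>p_0$. Let $B$ be the closed ball of radius $N>s$ centred at $(s-N)e_1$. As $N$ grows, these balls exhaust the halfspace $z_1<s$, so we can fix $N$ with $\mathbb P[Z\in dB]>p_0$. The ray function $r$ of $B$ is smooth and positive, and $r(e_1)=s$. Take an open spherical cap $U$ centred at $e_1$, small enough that

$$r<t^*\ \text{ on }U\qquad\text{and}\qquad\mathbb P[Z\in dB]-\mathbb P[\zeta\in U]>p_0.\tag{6}$$

Let $h\not\equiv0$ be a smooth function on the sphere, compactly supported in $U$ and odd under the reflection $v_2\mapsto-v_2$. Choose $\varepsilon>0$ so small that, for $|x|\le\varepsilon$, the function

$$r_x:=G^{-1}(G(r)+xh)$$

is well defined, is less than $t^*$ on $U$, and is the ray function of a convex body $B_x$. The last requirement can be met because a $C^2$-small perturbation of a round sphere has positive principal curvatures.

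Set $\sigma_x:=r_x$ on $U$ and $\sigma_x:=d\,r$ outside $U$. Then

$$G(\sigma_x)=G(\sigma_0)+xh\qquad\text{and}\qquad r_x\le\sigma_x\le d\,r_x.\tag{7}$$

For $x\in\mathbb R$, $t\geq0$ and $v\in\mathbb S^{m-1}$, define

$$g(x,\mu+tLv):=\Big(|x|-\varepsilon,\ \big[G(t)-G(\sigma_0(v))-xh(v)\big]_+\Big),$$

where the second component is taken to be $0$ at $t=0$. This mapping is convex in $x$, and it is lower semi-continuous because $\sigma_0$ is upper semi-continuous.

The set $K(x)$ is empty for $|x|>\varepsilon$, and otherwise it is star-shaped with ray function $\sigma_x$. So (A0) holds, and (A2) follows from the identity in (7). The inequalities in (7) give $\operatorname{Co}K(x)\subseteq dB_x$, whence $\rho^{\mathrm{co}}(x,\cdot)\le d\,r_x\le d\,\sigma_x$. This proves (A3).

On $[-\varepsilon,\varepsilon]$ we have

$$\varphi(x)=\mathbb E\,H\big(G(\sigma_0(\zeta))+xh(\zeta)\big).$$

The integrand is constant in $x$ where $h=0$ and strictly convex in $x$ elsewhere, so $\varphi$ is strictly convex on this interval. It is also even, because the reflection preserves $\sigma_0$ and changes the sign of $h$. Finally, $\varphi(0)>p_0$ by (6). The level $p:=\varphi(\varepsilon)$ thus satisfies $p>\varphi(0)>p_0$, and $M(p)$ contains $\pm\varepsilon$ but not $0$. □

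When $\delta^{\mathrm{nd}}=1$, all the sets $K(x)$ in this construction are convex.

## 4 Conclusions

The eventual convexity theorem of van Ackooij and Malick, with the star-shapedness assumption that it requires, follows from one separation and one average. Its threshold can be replaced by a single value of the marginal distribution function. For Gaussian and Student vectors this value is optimal under (A0)–(A3). Lower thresholds may still hold for special mappings, such as linear systems with random matrices, but proving them would require structure beyond these assumptions.
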